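# Consistency of Sequentially Normalized Least Squares for Subset Selection: A Short Proof

Claude

*Autonomous unpublished manuscript*

Running headline: SNLS: A Short Proof of Consistency

## Abstract

Määttä, Schmidt and Roos showed that the sequentially normalized least squares criterion selects the true subset of covariates in a linear regression with probability at least $1-O((\log n)^{-2})$, provided that the errors have a finite fourth moment. This article gives a short, self-contained proof of that theorem, including the rate. The sequential residuals are orthogonal linear functions of the responses, so their sum of squares is a quadratic form with known eigenvalues. A single computation of a mean and a variance then rules out both underfitting and overfitting.

Keywords: consistency, linear regression, quadratic forms, recursive residuals, subset selection.

## 1 Introduction

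Let $z_1,z_2,\ldots\in\mathbb R^q$ be fixed row vectors, and let $Z_n$ be the matrix with rows $z_1,\ldots,z_n$. Suppose that the responses $y\in\mathbb R^n$ are generated by

$$y=Z_n\beta_*+\sigma_*\varepsilon, \tag{1}$$

where $\beta_*\in\mathbb R^q\setminus\{0\}$, $\sigma_*>0$, and the errors $\varepsilon_1,\ldots,\varepsilon_n$ are independent and identically distributed with mean zero and variance one.

The aim of subset selection is to recover the *true* model $\gamma_*=\{j:(\beta_*)_j\ne0\}$. The candidates form a family $\Gamma$ of non-empty subsets of $\{1,\ldots,q\}$ with $\gamma_*\in\Gamma$. A candidate $\gamma$ is *correct* if $\gamma\supseteq\gamma_*$, and *incorrect* if not.

The sequentially normalized least squares (SNLS) criterion is due to Rissanen *et al.* (2010), who analysed it for correct models with Gaussian errors. The main theorem of Määttä *et al.* (2016, Theorem 4) states that SNLS selects $\gamma_*$ with probability at least $1-O((\log n)^{-2})$, with normality replaced by a finite fourth moment. Their proof, the only one known to us, is modelled on the analysis of predictive least squares by Wei (1992). It rests on seven lemmas, starting with an almost sure expansion that relates the sequential residuals to the ordinary ones. Underfitting and overfitting are treated by different arguments, and superfluous covariates are removed one at a time.

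The present proof works directly with the sequential residuals. It starts from the classical fact that they are uncorrelated (Hedayat & Robson, 1970; Brown *et al.*, 1975). From Määttä *et al.* (2016) we retain two ideas: the penalty is a telescoping sum of log-determinants, and the rate comes from applying Chebyshev's inequality to a quadratic form in the errors. The simplification lies in applying that inequality to the sequential sums of squares themselves, which makes the almost sure expansion unnecessary. The facts taken from these sources are proved again below.

The argument has three steps: (i) we find the eigenvalues of the quadratic form that appears in SNLS (Section 2); (ii) we use them to estimate its mean and variance (Section 3); (iii) we reduce the comparison of two scores to a linear inequality between two such forms, and apply Chebyshev's inequality (Section 4).

## 2 Sequentially Normalized Least Squares

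Fix $\gamma\in\Gamma$. Let $x_t$ be the row vector of the entries of $z_t$ indexed by $\gamma$, let $X_t$ have rows $x_1,\ldots,x_t$, and put $J_t=X_t^{\mathrm T}X_t$. The criterion requires a start-up length $m$, independent of $n$, for which $J_m$ is invertible. We allow $m=m(\gamma)$ to depend on the model. For $t>m$, write $y_{1:t}=(y_1,\ldots,y_t)^{\mathrm T}$ and define

$$c_t=x_tJ_{t-1}^{-1}x_t^{\mathrm T},\qquad d_t=x_tJ_t^{-1}x_t^{\mathrm T},\qquad \hat e_t=y_t-x_tJ_t^{-1}X_t^{\mathrm T}y_{1:t}.$$

Thus $\hat e_t$ is the last residual of the least squares fit to the first $t$ observations. With $T_n=T_n(\gamma)=\sum_{t=m+1}^n\hat e_t^2$, the score is

$$\mathrm{SNLS}(n,\gamma)=\frac{n-m}{2}\log\frac{2\pi e\,T_n}{n-m}+\sum_{t=m+1}^n\log(1+c_t)+\frac12\log n, \tag{2}$$

where $\log0=-\infty$.

### 2.1 The Residual Sum as a Quadratic Form

The residuals are linear in $y$, so $(\hat e_{m+1},\ldots,\hat e_n)^{\mathrm T}=Vy$ and $T_n=\|Vy\|^2$ for a non-random $(n-m)\times n$ matrix $V$. Its rows $v_{m+1},\ldots,v_n$ have entries

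$$v_{t,i}=\begin{cases}\mathbf 1\{i=t\}-x_iJ_t^{-1}x_t^{\mathrm T},& i\le t,\\ 0,& i>t.\end{cases}$$

In this notation, the classical orthogonality property reads as follows.

**Proposition 1.** *We have $VX_n=0$ and $VV^{\mathrm T}=\mathrm{diag}(1-d_{m+1},\ldots,1-d_n)$. Consequently, the eigenvalues of the symmetric matrix $B=I_n-V^{\mathrm T}V$ are $d_{m+1},\ldots,d_n$ together with $m$ ones.*

*Proof.* First, $v_tX_n=x_t-x_tJ_t^{-1}J_t=0$. Next, if $m<s\le t$, then $v_s$ vanishes beyond position $t$, so

$$v_sv_t^{\mathrm T}=v_{s,t}-(v_sX_n)J_t^{-1}x_t^{\mathrm T}=v_{s,t}.$$

This equals $0$ for $s<t$ and $1-d_t$ for $s=t$. Finally, $V^{\mathrm T}V$ has the eigenvalues of $VV^{\mathrm T}$ and $m$ additional zeros. □

## 3 Large-Sample Behaviour

We make the following assumptions, which are conditions (5), (8) and (12) of Määttä *et al.* (2016):

$$n^{-1}Z_n^{\mathrm T}Z_n\to\Lambda,\qquad \Lambda\text{ positive definite}, \tag{3}$$

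$$\sup_t\|z_t\|<\infty, \tag{4}$$

$$\kappa=E[\varepsilon_1^4]<\infty. \tag{5}$$

Every $O(\cdot)$ term below is non-random. The implied constants may depend on the design, the start-up lengths, $\beta_*$, $\sigma_*$ and $\kappa$.

Put $\mu=Z_n\beta_*$ and $b_n=b_n(\gamma)=\|V\mu\|^2$. This is the value that $T_n$ would take without noise. The first lemma is deterministic.

**Lemma 1.** *Assume* (3) *and* (4).

(i) *Both $\sum_{t=m+1}^n\log(1+c_t)$ and $\sum_{t=m+1}^nd_t$ equal $|\gamma|\log n+O(1)$, and $\sum_{t=m+1}^nd_t^2=O(1)$.*

(ii) *If $\gamma$ is correct, then $b_n=0$. Otherwise, $b_n/n$ has a finite positive limit.*

*Proof.* (i) By (3), $J_t/t$ tends to a principal submatrix of $\Lambda$, which is positive definite. Hence $\log\det J_n=|\gamma|\log n+O(1)$ and, by (4), $0\le d_t=O(1/t)$. In particular, $\sum d_t^2$ converges. Since $J_t=J_{t-1}+x_t^{\mathrm T}x_t$, the identity $\det(I+uw^{\mathrm T})=1+w^{\mathrm T}u$ gives

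$$1+c_t=\frac{\det J_t}{\det J_{t-1}}=\frac1{1-d_t}$$

(cf. Wei, 1992, eq. 2.3). The first sum therefore telescopes to $\log\det J_n-\log\det J_m$. The second differs from it by $O(1)$, because $-\log(1-d_t)=d_t+O(t^{-2})$.

(ii) If $\gamma$ is correct, then $\mu$ lies in the column space of $X_n$, and $V\mu=0$ by Proposition 1.

Let $\gamma$ be incorrect. We have $v_t\mu=z_t\theta_t$, where $\theta_t\in\mathbb R^q$ is obtained from $β_*$ by subtracting the vector $(J_t/t)^{-1}(X_t^{\mathrm T}Z_t/t)\beta_*$ from the coordinates in $\gamma$. By (3), $\theta_t$ tends to a limit $\theta$. This limit agrees with $\beta_*$ outside $\gamma$, so it is non-zero. By (4), $(z_t\theta_t)^2-(z_t\theta)^2\to0$, and averaging over $t$ gives $b_n/n\to\theta^{\mathrm T}\Lambda\theta>0$. □

We now subtract from $T_n$ the noise term $S_n=\sigma_*^2\|\varepsilon\|^2$, which is the same for all models. It has mean $n\sigma_*^2$ and, by (5), variance $O(n)$.

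**Lemma 2.** *Under* (3)–(5), *the difference $D_n(\gamma)=T_n(\gamma)-S_n$ satisfies*

$$E[D_n]=b_n-\sigma_*^2|\gamma|\log n+O(1),\qquad \mathrm{var}[D_n]=O(1+b_n).$$

*Proof.* Expanding $T_n=\|V\mu+\sigma_*V\varepsilon\|^2$ gives

$$D_n=b_n+2\sigma_*(V\mu)^{\mathrm T}V\varepsilon-\sigma_*^2\,\varepsilon^{\mathrm T}B\varepsilon. \tag{6}$$

By Proposition 1, the linear term has mean zero and variance $4\sigma_*^2(V\mu)^{\mathrm T}VV^{\mathrm T}(V\mu)\le4\sigma_*^2b_n$. For the quadratic term, write

$$\varepsilon^{\mathrm T}B\varepsilon=\mathrm{tr}\,B+\sum_iB_{ii}(\varepsilon_i^2-1)+2\sum_{i<j}B_{ij}\varepsilon_i\varepsilon_j.$$

The random summands are centred and pairwise uncorrelated. Proposition 1 and Lemma 1(i) therefore yield

$$E[\varepsilon^{\mathrm T}B\varepsilon]=\mathrm{tr}\,B=m+\sum_{t=m+1}^nd_t=|\gamma|\log n+O(1)$$

and

$$\begin{aligned}\mathrm{var}[\varepsilon^{\mathrm T}B\varepsilon]&=(\kappa-1)\sum_iB_{ii}^2+2\sum_{i\ne j}B_{ij}^2\\&\le(\kappa+1)\,\mathrm{tr}(B^2)=(\kappa+1)\Big(m+\sum_{t=m+1}^nd_t^2\Big)=O(1).\end{aligned}$$

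Both claims now follow from (6), since the standard deviation of a sum is at most the sum of the standard deviations. □

## 4 Consistency as $n\to\infty$

Let $\hat\gamma_n$ minimize $\mathrm{SNLS}(n,\gamma)$ over $\gamma\in\Gamma$, with ties broken arbitrarily.

**Theorem 1** (Theorem 4 in Määttä *et al.* (2016))**.** *Under* (3)–(5),

$$\mathrm{pr}\{\hat\gamma_n=\gamma_*\}\ge1-O\left(\frac1{(\log n)^2}\right).$$

*Proof.* As $\Gamma$ is finite, it suffices to show for each $\gamma\ne\gamma_*$ that the event

$$F_n=\{\mathrm{SNLS}(n,\gamma)\le\mathrm{SNLS}(n,\gamma_*)\}$$

has probability $O((\log n)^{-2})$. Put $r=|\gamma|-|\gamma_*|$. Write $T$, $D$ and $N$ for $T_n(\gamma)$, $D_n(\gamma)$ and $n-m(\gamma)$, and write $T_*$, $D_*$ and $N_*$ for the same quantities under $\gamma_*$. We keep $b_n$ for $b_n(\gamma)$ and recall that $b_n(\gamma_*)=0$.

We first remove the logarithms. By Lemma 2, $T_*=S_n+D_*$ has mean $n\sigma_*^2+O(\log n)$ and variance $O(n)$. By Chebyshev's inequality, the event $G_n=\{1/2\le T_*/(n\sigma_*^2)\le2\}$ has probability $1-O(1/n)$. From (2) and Lemma 1(i),

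$$\begin{aligned}2\{\mathrm{SNLS}(n,\gamma)-\mathrm{SNLS}(n,\gamma_*)\}={}&N\log\frac T{T_*}+2r\log n\\&+\left[N\log\frac{N_*}N+(N-N_*)\log\frac{2\pi e\,T_*}{N_*}+O(1)\right].\end{aligned}$$

Since $N-N_*$ is constant, the expression in square brackets is bounded in absolute value on $G_n$ by a non-random constant $C$. On $F_n\cap G_n$ we thus have $T\le\rho_nT_*$, where

$$\rho_n=\exp\left(\frac{C-2r\log n}{N}\right)=1-\frac{2r\log n}{n}+O\left(\frac1n\right) \tag{7}$$

is non-random. Hence $\mathrm{pr}(F_n)\le\mathrm{pr}\{Q_n\le0\}+O(1/n)$, where

$$Q_n=T-\rho_nT_*=D-\rho_nD_*+(1-\rho_n)S_n.$$

By (7), the term $(1-\rho_n)S_n$ has mean $2r\sigma_*^2\log n+O(1)$ and variance $O((\log n)^2/n)$. By (7) and Lemma 2, the term $D-\rho_nD_*$ has mean $b_n-r\sigma_*^2\log n+O(1)$ and variance $O(1+b_n)$. Therefore

$$E[Q_n]=b_n+r\sigma_*^2\log n+O(1),\qquad\mathrm{var}[Q_n]=O(1+b_n). \tag{8}$$

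We now use Lemma 1(ii). If $\gamma$ is correct, then $b_n=0$ and $r\ge1$. If $\gamma$ is incorrect, then $b_n$ is of exact order $n$. In either case $E[Q_n]>0$ for large $n$, and Chebyshev's inequality gives

$$\mathrm{pr}\{Q_n\le0\}\le\frac{\mathrm{var}[Q_n]}{(E[Q_n])^2}=\begin{cases}O((\log n)^{-2}),&\gamma\text{ correct},\\ O(1/n),&\gamma\text{ incorrect}.\end{cases}$$

Thus $\mathrm{pr}(F_n)=O((\log n)^{-2})$, as required. □

## 5 Discussion

Equation (8) makes explicit the balance between fit and penalty described by Määttä *et al.* (2016, Section 2.2). Each superfluous covariate lowers the mean of $T_n$ by $\sigma_*^2\log n+O(1)$, while the penalty charges twice that amount on the same scale. The resulting margin is of order $\log n$. The variance stays bounded because the eigenvalues $d_t$ are square summable, and this accounts for the rate $(\log n)^{-2}$.

The proof gives slightly more than Theorem 1 states. The probability of selecting an incorrect model is $O(1/n)$. The averaged fourth-order products of the covariates need not converge, although this is a standing assumption in Määttä *et al.* (2016, condition (9)). Also, all remainders are controlled by non-random bounds. This matters for the rate, since a remainder known only to be $o(\log n)$ almost surely needs a further tail estimate before it can enter a probability bound at a given $n$.

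Määttä *et al.* (2016) also study the almost sure expansion of the score for its own sake, as well as consistency when $\sigma_*\to0$ with $n$ fixed. Those are separate results, and they are neither used nor reproved here.
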